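# The Value of Random Sales in Markets for Indivisible Storable Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monopolistic retailer who sells an indivisible storable good over $T$ periods to risk-neutral strategic consumers with linear storage costs. We ask how much the retailer can gain by preannouncing a *distribution* over price paths, with prices revealed publicly over time, rather than a single path. First, for every positive storage cost, the largest possible revenue ratio is $\Theta(\sqrt{\log T})$, with one buyer or with many. Second, with one buyer, the revenue from random prices is at most the geometric mean of the best deterministic revenue and the total surplus, and this bound is asymptotically sharp. Third, when storage is free the two settings separate. The ratio is bounded for one buyer, whereas for arbitrarily many buyers its worst case is $\Theta(\log\log T)$. This last gain is available only to policies that induce consumers to stockpile.

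## 1 Introduction

The ability of consumers to store a good limits how quickly its price can rise. A retailer who announces a sale for today and a high price for tomorrow will find that tomorrow's customers have already shopped. In practice, however, consumers often know how frequently sales occur without knowing their dates. This raises several questions. How much is this uncertainty worth to the retailer? Does the answer depend on the cost of storage? Should a retailer who randomizes still try to prevent stockpiling?

Dudine, Hendel and Lizzeri (2006) analysed price commitment for a divisible storable good. Berbeglia, Rayaprolu and Vetta (2015) introduced the indivisible model that we use. They showed that, with linear storage costs, some optimal preannounced price path induces no storage. This path can be computed efficiently, and it is the same for one buyer as for many. They also showed that contingent prices, which react to purchases, can earn $\Omega(\log T)$ times as much. Ghomi, Borodin and Lev (2018) extended the model to goods with a limited shelf-life. In these papers a preannounced policy is deterministic.

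Random prices have been studied in stationary models. Assunção and Meyer (1993) derived a consumer's optimal response to a given stochastic price process. Chen, Hu and Wu (2023) characterized optimal independent price draws for two segments that differ in value and patience. The closest work in subject is that of Gökgür and Karabatı (2023), who compared randomized pricing of a storable good with third-degree price discrimination in a two-segment market. We allow arbitrary time-dependent values and arbitrary correlation between prices.

Our question is also related to the power of lotteries in mechanism design. With free storage and one demand per consumer, our market corresponds to the FedEx problem of Fiat, Goldner, Karlin and Koutsoupias (2016), whose optimal mechanism is randomized. Chawla, Rezvan, Teng and Tzamos (2022) proved that item prices are a constant-factor approximation to buy-many lotteries for a unit-demand buyer with totally ordered items. We find that either of two features of storable goods, a positive storage cost or heterogeneous consumers with demands in several periods, makes the value of randomization unbounded.

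### 1.1 Contributions

Let $\Pi^{PA}$ and $\Pi^{RP}$ be the optimal revenues under deterministic and randomized preannounced pricing, and let $c$ be the storage cost per unit and period. Randomized policies have finite support, and all consumers see the same prices. We determine the order of the largest value of $\Pi^{RP}/\Pi^{PA}$ over markets with $T$ periods and any number of demands.

| | Single buyer | Multiple buyers |
|---|---|---|
| $c>0$ | $\Theta(\sqrt{\log T})$ | $\Theta(\sqrt{\log T})$ |
| $c=0$ | $\Theta(1)$ | $\Theta(\log\log T)$ |

The square root has a simple source. Let $W$ be the total surplus. We prove that a single buyer, or any population that does not stockpile, pays in expectation at most
$$\sqrt{\Pi^{PA}\cdot W}.$$
The same bound holds for every population up to a lower-order term. Moreover, there are markets with $c>0$ and arbitrarily large $W/\Pi^{PA}$ in which random prices earn at least $\sqrt{\Pi^{PA}W}-\Pi^{PA}$.

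We also show that the no-storage property of deterministic pricing survives randomization for a single buyer, which gives a polynomial-time algorithm in that case. With many buyers it fails by an unbounded factor: when storage is free, preventing stockpiling can cost the retailer a factor of $\Omega(\log\log T)$.

## 2 The Model

There are $T$ periods, production is free, and there is no discounting. A *demand* $d=(t,v)$ is an opportunity to obtain value $v>0$ by consuming one unit in period $t$. A market is a multiset of $D\ge1$ demands, each owned by a consumer. Consumers are risk neutral and begin with no stock. They buy whole units, may discard units freely, and pay $c\ge0$ for each unit carried into the next period.

In the *single-buyer case* one consumer owns every demand. In the *multi-buyer case* each of $N$ consumers owns at most one demand per period, so $D\le NT$. A statement that names neither case holds for every pattern of ownership.

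In a sum over demands, $t$ and $v$ denote the period and value of $d$. Let $W=\sum_d v$. Let $R_t(p)$ be $p$ times the number of demands in period $t$ with value at least $p$.

A *randomized preannounced policy* is a finitely supported distribution over paths $(p_1,\dots,p_T)$ of non-negative prices. The distribution is announced in advance, and $p_t$ is publicly revealed at the start of period $t$. Prices do not react to purchases. Each consumer chooses a response, as a function of the prices seen so far, that maximizes her expected utility. Ties are resolved in the retailer's favour. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on $p_1,\dots,p_t$.

Let $\Pi^{RP}$ be the supremum of the expected revenue over all such policies, and let $\Pi^{PA}$ be the optimum over deterministic ones. Set
$$\rho=\Pi^{RP}/\Pi^{PA},\qquad \omega=W/\Pi^{PA}.$$
A constant price is always available, so the $l$th largest value in the market is at most $\Pi^{PA}/l$. Hence $1\le\omega\le1+\ln D$.

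### 2.1 An Example

Take $T=2$ and $c=1$. Period 1 has one demand, of value 3. Period 2 has four demands, of values $7,1,1,1$.

If a deterministic policy serves the first demand then $p_1\le3$, so a unit for period 2 can be obtained for at most 4. The period 2 demands then yield at most 4. If the policy does not serve the first demand, it earns at most 7. Thus $\Pi^{PA}=7$.

Now set $p_1=3$, and let $p_2$ be 1 or 7 with equal probability. The expected second price is 4, so nobody gains by storing. The expected revenue is $3+\frac12\cdot4+\frac12\cdot7=8.5$. Storage restricts only the *expected* price rise, and the retailer can concentrate that rise on an event of her choice.

## 3 Optimal Randomized Pricing Mechanisms

Call a policy *storage-proof* if $\mathbb E_t\,p_{t+1}\le p_t+c$ for all $t<T$. Call a non-negative path $z$ *admissible* if $z_{t+1}\le z_t+c$ for all $t<T$.

**Lemma 3.1.** *Under a storage-proof policy, it is an optimal response to store nothing and serve exactly the demands with $v\ge p_t$. This response yields revenue $\mathbb E\sum_tR_t(p_t)$.*

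*Proof.* Suppose a consumer buys $q_t$, consumes $x_t$ and stores $S_t$ units in period $t$. Then $q_t\ge x_t+S_t-S_{t-1}$, and so
$$\mathbb E\sum_t(p_tq_t+cS_t)\ \ge\ \mathbb E\sum_tp_tx_t+\mathbb E\sum_{t<T}S_t\,(p_t+c-\mathbb E_t\,p_{t+1})\ \ge\ \mathbb E\sum_tp_tx_t .$$
Thus she loses nothing by buying each unit when it is consumed. ∎

For any price path, define the *hindsight prices*
$$m_t=\min_{s\le t}\{p_s+c(t-s)\}.$$
These form an admissible path. Under a deterministic policy, a demand is served only if $v\ge m_t$, and it then yields at most $m_t$. We therefore recover the characterization of Berbeglia et al. (2015):
$$\Pi^{PA}=\max\Big\{\sum_tR_t(z_t): z\text{ admissible}\Big\}.\tag{1}$$

For a single buyer facing random prices, the shadow price of her stock plays the role of $m_t$. The conditions it satisfies are familiar from the theory of competitive storage (Samuelson, 1971).

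**Theorem 3.2.** *In the single-buyer case, some storage-proof policy is optimal. It can be computed with $O(TD+D\log D)$ arithmetic operations, and after each history it randomizes between at most two prices.*

*Proof.* Fix any policy and an optimal response. Relaxing integrality makes the buyer's problem a finite linear program. Each price history has variables $q_t,S_t\ge0$, a variable in $[0,1]$ for each current demand, and the constraint $x_t+S_t\le S_{t-1}+q_t$, where $x_t$ is the sum of the demand variables.

The relaxation does not help the buyer. By backward induction, her continuation value is concave and piecewise linear in her stock, with integer breakpoints. Indeed, each step maximizes a sum of such functions of $x_t$, $S_t$ and $q_t$ under one constraint with coefficients $\pm1$. This preserves the property, and has an integer solution when the incoming stock is an integer.

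The given response therefore solves the linear program. Let $\lambda_t\ge0$ be the optimal multiplier of the stock constraint, divided by the probability of its history, and set $\lambda_{T+1}=0$. Dual feasibility and complementary slackness give:

- $\lambda_t=p_t$ if $q_t>0$, and $v\ge\lambda_t$ for every demand served;
- $\mathbb E_t\lambda_{t+1}\le\lambda_t+c$, with equality if $S_t>0$;
- $\lambda_tq_t=\lambda_t(x_t+S_t-S_{t-1})$.

Consequently
$$\mathbb E\sum_tp_tq_t=\mathbb E\sum_t\lambda_tx_t-c\,\mathbb E\sum_tS_t\le\mathbb E\sum_tR_t(\lambda_t).$$
By the tower property, the distribution of $(\lambda_1,\dots,\lambda_T)$ is a storage-proof policy. By Lemma 3.1, it earns at least as much as the original policy.

It remains to optimize over storage-proof policies. Let $V_t(b)$ be the best revenue from period $t$ onwards when the expected price in period $t$ is at most $b$. Then $V_{T+1}=0$, and $V_t$ is the least non-decreasing concave majorant on $[0,\infty)$ of
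$$f_t(p)=R_t(p)+V_{t+1}(p+c).$$
Consider the grid consisting of $0$ and the positive numbers $v-c(s-t)$, over demands $(s,v)$ with $s\ge t$. By induction, $f_t$ is upper semicontinuous, affine between consecutive grid points, and constant after the last one. So $V_t$ is obtained from the upper hull of at most $D+1$ points, and each of its values is attained by mixing at most two prices. After sorting the numbers $v-cs$ once, each hull takes $O(D)$ operations. The optimal revenue is $\max_bV_1(b)$. ∎

For $c=0$, the recursion in this proof is the iterated ironing of Fiat et al. (2016).

## 4 A Relationship between Deterministic and Randomized Pricing Profits

We first construct markets with $\rho=\Omega(\sqrt{\log T})$. We then bound $\rho$ in terms of the surplus, and finally in terms of $T$ alone.

### 4.1 A Market in which Random Sales Are Much More Profitable

A *block* is a set $\{a2^h+1,\dots,(a+1)2^h\}$, where $a,h\ge0$ are integers.

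**Lemma 4.1.** *Take a family of distinct blocks in $\{1,\dots,P\}$ in which no member contains a member of less than half its size. Their total size is at most $2P$.*

*Proof.* The members containing a given point are nested and their sizes are distinct powers of two. So there are at most two of them. ∎

**Theorem 4.2.** *Let $c>0$ and let $n\ge2$ be a power of two. There is a market with $T,D\le4^{n^2}$ in which a storage-proof policy earns at least $\frac n{120}\Pi^{PA}$, whoever owns the demands.*

*Proof.* By scaling, assume $c=1$. Put $K=n^2$, $P=n2^K$ and $Q=2^nP$. For $0\le j<K$ define
$$a_j=2^{\lfloor j/n\rfloor},\qquad \ell_j=2^ja_j,\qquad v_j=6n\ell_j,\qquad w_j=2^n/a_j .$$

Begin with $P$ *active* periods, numbered $1,\dots,P$. Active period $i$ has *rank* $j$ if $i$ is an odd multiple of $n2^j$. There are $2^{K-j-1}$ periods of rank $j$, and each receives $w_j$ demands of value $v_j$. Thus the demands of each rank have total value $3Q$.

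For each $i$ of rank $j$, insert $\ell_j$ periods without demand immediately after active period $i-2^j$. Call these the *gap* of $i$, and call the block $\{i-2^j+1,\dots,i\}$ the *zone* of $i$. Since $i-2^j$ is an odd multiple of $2^j$, distinct gaps are inserted at distinct places. We have $D\le2^{K+n}\le 4^K$ and
$$T=P+2^{K-1}\sum_ja_j\le n2^{K+n}\le4^K .$$

*The randomized policy.* The default price is 0. Suppose the gap of a period $i$ of rank $j$ begins, and no price is currently being held. The retailer posts $0,1,\dots,\ell_j-1$ during the gap. Then, with probability $1/(6n)$, she raises the price to $v_j$ and holds it up to and including period $i$. Otherwise she returns to 0. The expected price after the gap is $\ell_j$, so the policy is storage-proof.

The gap of $i$ is missed only if a price is being held for some $i'$, of rank $j'$, with $i'-2^{j'}<i-2^j<i'$. This forces $j<j'$ and places $i$ in the zone of $i'$.

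For $j<j'$, a zone of rank $j'$ contains at most $2^{j'}/(n2^{j+1})$ periods of rank $j$. The count is exact if $2^{j'}\ge n2^{j+1}$. Otherwise only the last element of the zone can be a multiple of $n2^j$, and that element has rank $j'$. So the expected number of missed gaps of rank $j$ is at most
$$\sum_{j'>j}2^{K-j'-1}\cdot\frac1{6n}\cdot\frac{2^{j'}}{n2^{j+1}}\ \le\ \frac1{12}\cdot2^{K-j-1}.$$
Hence the expected revenue is at least
$$K\cdot3Q\cdot\frac{11}{12}\cdot\frac1{6n}=\frac{11}{24}\,nQ .$$

*Deterministic policies.* We claim that, for $0\le h<K$, a block of $n2^h$ active periods spans at most $3n\ell_h=v_h/2$ periods in all. A gap inside the block belongs to a period of the block whose rank $j$ satisfies $2^j<n2^h$. There are three contributions to the span.

- The active periods number $n2^h\le n\ell_h$.
- The gaps of all periods but the last contribute at most $\sum_{j<h}2^{h-j-1}\ell_j\le n\ell_h$, because $\sum_{j<h}a_j\le2na_h$.
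- If the gap of the last period is inside the block, then $2^j\le n2^{h-1}$ and $a_j\le2a_h$. So its length is at most $n\ell_h$.

This proves the claim.

Now fix an admissible path. Periods with price below $v_0=6n$ yield at most $2^K\cdot2^n\cdot6n=6Q$ in total. Consider any other period $i$ with positive sales, and let $j$ be its rank. Let $h\le j$ be the largest index such that $v_h$ is at most the price in period $i$. This price is at most $4v_h$, so the period yields at most
$$4v_hw_h=24\cdot2^n\cdot n2^h.$$
Assign to $i$ the block of $n2^h$ active periods that ends at $i$.

By the claim and admissibility, every price in this block is at least $v_h/2$, which is at least $v_{h-1}$ when $h\ge1$. So any assigned block contained in it has at least half its size. By Lemma 4.1, these periods yield at most $48Q$ in total. Thus $\Pi^{PA}\le54Q$, and $\frac{11}{24\cdot54}>\frac1{120}$. ∎

Appending periods without demand gives $\rho=\Omega(\sqrt{\log T})$ for every horizon. Favourable tie-breaking is not essential here. If all prices are multiplied by $1-\epsilon$, then storing becomes strictly unprofitable and the intended purchases become strictly profitable.

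### 4.2 A Geometric Mean Bound

Fix a policy and optimal responses, and write $\Pi=\Pi^{PA}$. Let $A_d$ be the event that demand $d$ is served. Let $B$ be the consumers' total expected outlay on purchases and storage. The expected revenue is at most $B$.

Let $u_t(y)$ be the optimal utility of a consumer whose only demand is $(t,y)$. That is,
$$u_t(y)=\max_\sigma\ \mathbb E\big[(y-p_\sigma-c(t-\sigma))\mathbf 1_{\sigma\le t}\big],$$
where $\sigma$ ranges over stopping times. Every consumer has the option of shopping for each of her demands separately. Therefore
$$B\le\sum_d\big(v\Pr(A_d)-u_t(v)\big).\tag{2}$$
Define
$$g_d=v\Pr(m_t\le v)-u_t(v).$$
This is non-negative, since $u_t(v)\le\mathbb E(v-m_t)^+$.

The next lemma is the key to the upper bounds. Its price paths come from applying to $u_t$ the variational formula for conditional value-at-risk (Rockafellar and Uryasev, 2000).

**Lemma 4.3.** $\displaystyle\sum_dg_d^2/v\le\Pi$.

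*Proof.* For $0<\theta\le1$ set
$$z_t(\theta)=\sup_{y\ge0}\{y-u_t(y)/\theta\}.$$
This is non-negative because $u_t(0)=0$, and finite because $u_t(y)\ge(y-\mathbb Ep_t)^+$.

A purchasing rule for the demand $(t,y-c)$ gives the same utility when used for $(t+1,y)$. So $u_{t+1}(y)\ge u_t(y-c)$ for $y\ge c$. Values $y<c$ contribute at most $c$ to the supremum. Hence $z_{t+1}(\theta)\le z_t(\theta)+c$, and $z(\theta)$ is admissible.

Fix a demand $d$ and let $\phi=\Pr(m_t\le v)$. Buying in the first period $s\le t$ with $p_s+c(t-s)\le v$ shows that $u_t(y)\ge\phi\,(y-v)$ for $y\ge v$. Thus $z_t(\theta)\le v$ whenever $\theta\le\phi$. For these $\theta$, demand $d$ is served under $z(\theta)$ and pays at least $(v-u_t(v)/\theta)^+$.

Draw $\theta$ with density $2\theta$ on $(0,1]$. The expected payment of $d$ is at least
$$\int_0^\phi2\,(\theta v-u_t(v))^+\,d\theta=\frac{(\phi v-u_t(v))^2}{v}=\frac{g_d^2}{v}.$$
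Now sum over $d$ and apply (1). ∎

We also need the standard device of scaling a price vector by a random factor; see, for example, Chawla et al. (2022).

**Lemma 4.4.** *For every random admissible path $z$ and every $\alpha\ge1$,*
$$\sum_dv\Pr(v\le z_t\le\alpha v)\le(1+\ln\alpha)\,\Pi.$$

*Proof.* The path $z/\beta$ is admissible for every $\beta\ge1$. Give $\beta$ the measure $d\beta/\beta$ on $[1,\alpha]$ plus a unit mass at $\alpha$. The total mass is $1+\ln\alpha$. If $z_t=rv$ with $1\le r\le\alpha$, then the integrated payment of $d$ is
$$\int_r^\alpha\frac{rv}{\beta^2}\,d\beta+\frac{rv}\alpha=v.$$
Sum over $d$, take expectations and apply (1). ∎

**Theorem 4.5.**

*(i) If no consumer stores, the expected revenue is at most $\sqrt{\Pi^{PA}W}$. In the single-buyer case, $\rho\le\sqrt\omega$.*

*(ii) In every market, $\rho\le\sqrt\omega+\frac12\ln\omega+4$.*

*Proof.* By the Cauchy–Schwarz inequality and Lemma 4.3, we have $\sum_dg_d\le\sqrt{\Pi W}$.

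If nobody stores, then $A_d$ implies $m_t\le p_t\le v$. So (2) gives $B\le\sum_dg_d$. Together with Theorem 3.2, this proves (i).

In general, distinguish the cases $m_t\le v$, $\ v<m_t\le\alpha v$ and $m_t>\alpha v$. This gives
$$v\Pr(A_d)-u_t(v)\le g_d+v\Pr(v<m_t\le\alpha v)+\tfrac1\alpha\mathbb E[m_t\mathbf 1_{A_d}].$$
A unit consumed in period $t$ costs at least $m_t$ to buy and store, so $\sum_d\mathbb E[m_t\mathbf 1_{A_d}]\le B$. By Lemma 4.4, every set $\mathcal S$ of demands therefore satisfies
$$\sum_{d\in\mathcal S}\big(v\Pr(A_d)-u_t(v)\big)\le\sum_{d\in\mathcal S}g_d+(1+\ln\alpha)\Pi+\frac B\alpha.\tag{3}$$

Let $b=B/\Pi$. We may assume $b\ge1$. Apply (2) and (3) to all demands with $\alpha=b$, to obtain $b\le\sqrt\omega+2+\ln b$. As $\ln b\le b/2$ and $\omega\ge1$, it follows that $b\le6\sqrt\omega$. Substituting this into the logarithm proves (ii). ∎

In particular $\rho=O(\sqrt{\log D})$, which matches Theorem 4.2. As a function of $\omega$, the bound in (i) is tight to within an additive one.

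**Theorem 4.6.** *Let $c>0$. There are markets with arbitrarily large $\omega$ in which a storage-proof policy earns at least $(\sqrt{\omega+3}-1)\,\Pi^{PA}$.*

*Proof.* Assume $c=1$. Suppose we have a market with integer values, horizon $\tau$, surplus $W$ and deterministic optimum $\Pi$, together with a storage-proof policy earning $\gamma\Pi$. Rounding an admissible path up preserves admissibility and loses no revenue, so $\Pi$ is an integer. Let $h$ bound all the values and all the prices of the policy.

For a large integer $M>h$, form a new market from $M$ consecutive *slots* and one final period. Each slot consists of $M$ periods without demand, followed by a copy of the old market with every demand repeated $M$ times. The final period has $\Pi$ demands of value $M^2$. The new surplus is $M^2(W+\Pi)$. All asymptotics below are for $M\to\infty$.

Take an admissible path. Each slot yields at most $M\Pi$. If the final price exceeds $M^2$, the total is at most $M^2\Pi$. Suppose instead that the final price is $z\le M^2$. Prices in the last $j$ slots are at least $z-j(M+\tau)$. So at least $z/M-O(1)$ slots have all their prices above $h$, and yield nothing. The total revenue is then at most
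$$M\Pi\,(M-z/M+O(1))+z\Pi=M^2\Pi+O(M).$$
The constant price $M^2$ earns $M^2\Pi$. Thus the new deterministic optimum is $(1+o(1))M^2\Pi$, and the new surplus ratio is $\omega'=\omega+1+o(1)$.

Now let $s=1/(\gamma+1)$ and $\delta=(M-h)/M^2$. In each slot the retailer posts $0,1,\dots,M-1$ and then runs the old policy afresh. The exception is that, in each of the last $r=\lfloor sM\rfloor$ slots, with probability $\delta$ she moves from $M-1$ to $M^2$ and stays there for good. The expected price after $M-1$ is at most $\delta M^2+h=M$, so the policy is storage-proof. If there has been no jump, the final price is 0. The revenue is
$$M\gamma\Pi\Big(M-r+\sum_{i=1}^r(1-\delta)^i\Big)+M^2\Pi\big(1-(1-\delta)^r\big).$$
Its ratio $\gamma'$ to the new deterministic optimum tends to
$$\gamma(1-s)+(\gamma+1)(1-e^{-s})\ \ge\ \gamma+s-\frac{(\gamma+1)s^2}2\ =\ \gamma+\frac1{2(\gamma+1)}.$$
So the limit of $(\gamma'+1)^2$ strictly exceeds $(\gamma+1)^2+1$. For large $M$, the construction therefore preserves the inequality $(\gamma+1)^2\ge\omega+3$ and raises $\omega$ by at least $\frac12$. Start from a single demand of value 1, where $\gamma=\omega=1$, and iterate. ∎

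### 4.3 A Bound that Depends Only on the Horizon

The ratio $\omega$ is unbounded even when $T=1$. To remove the dependence on $\omega$ we must control the demands whose values are so large that storage costs hardly matter to them.

Keep the same policy and responses. Let $u^0_t$ be defined like $u_t$, but with $c=0$. Set
$$H_{t,t}(y)=y,\qquad H_{s,t}(y)=\mathbb E_s\min\{p_{s+1},H_{s+1,t}(y)\}\quad(s<t).$$
Thus $H_{s,t}(y)$ is the expected cost of not buying in period $s$, for a consumer with free storage and the single demand $(t,y)$, where going unserved costs $y$. It is continuous and non-decreasing in $y$, and vanishes at 0. Define the *cutoff*
$$Y_t=\max\{y\ge0: H_{s,t}(y)\le p_s\text{ for all }s\le t\}.$$
Such cutoffs are in the spirit of the index of Gittins (1979).

It is optimal for this consumer to buy in the first period $s\le t$ with $p_s<H_{s,t}(y)$. She is then served exactly when $Y_t<y$. So $\Pr(Y_t<y)$ is a subgradient of the convex function $u_t^0$ at $y$. Integrating gives
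$$u^0_t(y)=\mathbb E(y-Y_t)^+.\tag{4}$$

The function $F_t(y)=u^0_t(y)/y$ is continuous and non-decreasing for $y>0$, and tends to 1. So it is the distribution function of a non-negative random variable $z_t$. It is also non-decreasing in $t$. Coupling the $z_t$ by a common quantile therefore gives a non-increasing, and hence admissible, random path. By Lemma 4.4, for $\alpha\ge1$,
$$\sum_d\Big(\frac{u^0_t(\alpha v)}\alpha-u^0_t(v)\Big)=\sum_dv\,\big(F_t(\alpha v)-F_t(v)\big)\le(1+\ln\alpha)\Pi.\tag{5}$$
Every term in these sums is non-negative.

A consumer with several demands can buy a unit first and decide later which demand it will serve. The following maximal inequality limits the value of this flexibility. Let $Y^*_s=\max_{t\ge s}Y_t$.

**Lemma 4.7.** *For every $s$ and every $y>0$, we have $y\Pr_s(Y_s^*\ge y)\le p_s$.*

*Proof.* Let $E_s$ be the event that some $t\ge s$ satisfies $H_{r,t}(y)\le p_r$ for all $r\in[s,t]$. Call such a $t$ a *witness*. The event $Y_s^*\ge y$ implies $E_s$, so it suffices to prove $y\Pr_s(E_s)\le p_s$. We use backward induction on $s$.

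Fix the history up to period $s$. If no $t\ge s$ has $H_{s,t}(y)\le p_s$, then $E_s$ is impossible. Otherwise let $t^*$ be the least such $t$. If $t^*=s$ then $y\le p_s$ and we are done. These two cases cover $s=T$.

In the remaining case, let $\sigma$ be the first $r\in(s,t^*]$ with $p_r<H_{r,t^*}(y)$, and let $\sigma=\infty$ if there is none. Every witness for $E_s$ is at least $t^*$. So if $\sigma\le t^*$, it is also a witness for $E_\sigma$. By induction, and then by unrolling the recursion for $H$,
$$y\Pr\nolimits_s(E_s)\le\mathbb E_s\big[p_\sigma\mathbf 1_{\sigma\le t^*}+y\mathbf 1_{\sigma=\infty}\big]=H_{s,t^*}(y)\le p_s.\qquad∎$$

**Lemma 4.8.** *For every $\alpha\ge1$,*
$$\sum_d\mathbb E\big[\min\{Y_t,\alpha v\}\mathbf 1_{A_d}\big]\le(1+\ln(\alpha T))\,B+\Pi .$$

*Proof.* Let $q_s$ be the total number of units bought in period $s$. It is determined by $p_1,\dots,p_s$. Those units that are eventually consumed serve distinct demands in periods $t\ge s$, and the $l$th largest of their values is at most $\Pi/l$. So the left-hand side is at most
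$$\mathbb E\sum_s\sum_{l=1}^{q_s}\mathbb E_s\min\{Y_s^*,\alpha\Pi/l\}.$$
By Lemma 4.7, the inner terms vanish if $p_s=0$. Otherwise, integrating the tail bound gives
$$\mathbb E_s\min\{Y^*_s,\alpha\Pi/l\}\le p_s\Big(1+\ln^+\frac{\alpha\Pi}{lp_s}\Big)\le p_s\Big(1+\ln(\alpha T)+\ln^+\frac{\Pi}{Tlp_s}\Big).$$
For $a>0$ we have $\sum_{l\ge1}\ln^+(a/l)\le\int_0^a\ln(a/x)\,dx=a$. Hence period $s$ contributes at most $(1+\ln(\alpha T))\,p_sq_s+\Pi/T$. Sum over $s$. ∎

We can now show that Theorem 4.2 is tight.

**Theorem 4.9.** *In every market, $\rho\le\sqrt{\ln T}+O(\ln\ln T)$. If $c=0$, then $\rho=O(\ln\ln T)$. The implied constants are absolute, for $T\ge3$.*

*Proof.* We bound the right-hand side of (2). Call a demand *large* if $v>cT$, *medium* if $c\le v\le cT$, and *small* if $v<c$.

For large demands we use $u_t(v)\ge u^0_t(v)-cT$. The constant price $cT$ shows that these corrections sum to at most $\Pi$. Also
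$$v\mathbf 1_{A_d}\le(v-Y_t/\alpha)^++\tfrac1\alpha\min\{Y_t,\alpha v\}\mathbf 1_{A_d}.$$
Take expectations and apply (4), (5) and Lemma 4.8. This gives
$$\sum_{d\text{ large}}\big(v\Pr(A_d)-u_t(v)\big)\le(3+\ln\alpha)\Pi+\frac{1+\ln(\alpha T)}\alpha B.\tag{6}$$

The medium demands have total value at most $(1+\ln T)\Pi$, by Lemma 4.4 with the constant path $cT$ and factor $T$. By the Cauchy–Schwarz inequality and Lemma 4.3, their terms $g_d$ sum to at most $\Pi\sqrt{1+\ln T}$.

For a small demand, $m_t\le v$ implies $m_t=p_t$. So $u_t(v)\ge\mathbb E(v-m_t)^+$, and $g_d\le\mathbb E[m_t\mathbf 1_{m_t\le v}]$. The hindsight prices are admissible, so these terms sum to at most $\Pi$.

Apply (3) to the small and medium demands, and add (6). By (2),
$$\Big(1-\frac{2+\ln(\alpha T)}\alpha\Big)B\le\big(\sqrt{1+\ln T}+5+2\ln\alpha\big)\,\Pi .$$
Take $\alpha=(3+\ln T)^2$. The fraction on the left is then below $\frac12$ and is $O(1/\ln T)$. This proves the first bound. If $c=0$, every demand is large, and (2) and (6) give the second. ∎

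## 5 Free Storage

The constructions of Section 4 rely on a positive storage cost, which lets the expected price drift upwards. We now take $c=0$, so that $u_t=u_t^0$. The value of randomization then depends on who owns the demands.

### 5.1 The Single-Buyer Case

**Lemma 5.1.** *Let $c=0$. If no consumer stores, the expected revenue is at most $4\Pi^{PA}$. In the single-buyer case, $\rho\le4$.*

*Proof.* Without storage, demand $d$ is served by buying in period $t$ on the event $A_d$. The same rule is available to a consumer whose only demand is $(t,2v)$. So $\sum_du_t(2v)\ge2\sum_dv\Pr(A_d)-B$. Combining this with (2) and (5) gives
$$B\le\sum_d\big(u_t(2v)-2u_t(v)\big)\le2(1+\ln2)\Pi\le4\Pi .$$
The second statement follows from Theorem 3.2. ∎

### 5.2 The Multi-Buyer Case

With many buyers, a stored unit acts as insurance against a long wait for the next sale. Consumers with very different values can then be willing to pay the same price for it.

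**Theorem 5.2.** *Let $c=0$. For every integer $n\ge1$ there is a multi-buyer market with $T=2^{2^n+2}$ and $\rho\ge(n+1)/102$. Hence the worst-case ratio in the multi-buyer case is $\Theta(\log\log T)$.*

*Proof.* Put $K=2^n$, $J=2^{K+1}$, $T=2J$ and $M=K^22^{K+1}$. For $1\le j\le J$ and $1\le k\le K$, let $t(j,k)$ be the unique multiple of $2^k$ such that
$$2^k\le t(j,k)-j<2^{k+1}.$$

There are $J$ *cohorts*. For each block $I\subseteq\{1,\dots,K\}$, cohort $j$ contains $|I|M^j$ consumers. Each of them owns the demands
$$\big(t(j,k),\ 2^kM^{-j}/|I|\big),\qquad k\in I,$$
which lie in distinct periods. Thus cohort $j$ has $(n+1)KM^j$ consumers and fewer than $2K^2M^j$ demands. All its values are at most $2^KM^{-j}<1$.

*The randomized policy.* Period 1 is a *sale date*. The intervals between sale dates are independent copies of a random variable $\xi$, where
$$\Pr(\xi=2^{k+1})=2^{-k}\quad(1\le k\le K),\qquad\Pr(\xi=1)=2^{-K}.$$
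So $\mathbb E\xi\le3K$. On a sale date $s$ the price is $M^{-s}/2$. In any other period the price equals the date of the next sale. Such a price exceeds all values, and it reveals the length of the current wait.

A consumer never buys at a price above all her values. In particular, a consumer of cohort $j$ buys nothing before period $j$, because $M^{-j+1}/2>2^KM^{-j}$.

Suppose $j$ is a sale date and she does not buy on it. She then has no stock before the next sale date $j+\xi$. Consider the deviation in which she buys one unit in period $j$. In period $j+1$ she learns $\xi$. If $\xi=2^{k+1}$ for some $k\in I$, she consumes the unit in period $t(j,k)<j+\xi$. Otherwise she discards it. Her expected additional value is
$$\sum_{k\in I}2^{-k}\cdot\frac{2^kM^{-j}}{|I|}=M^{-j},$$
which is twice the price. So every consumer of cohort $j$ buys when $j$ is a sale date.

Each sale date $j\le J$ therefore yields at least $(n+1)K/2$. By Wald's identity, the expected number of such dates is at least $J/\mathbb E\xi$. Hence $\Pi^{RP}\ge(n+1)J/6$.

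*Deterministic policies.* Fix an admissible path, which here means a non-increasing one. Define *band* $j$ to be the interval $(2^KM^{-j-1},2^KM^{-j}]$. Cohort $j$ buys nothing at prices above its band. At prices below its band, it pays in total at most
$$2K^2M^j\cdot2^KM^{-j-1}=1 .$$
These payments contribute at most $J$ over all cohorts.

It remains to count the payments that cohorts make within their own bands. Consider a period $t$ with such a payment. Its price lies in a unique band $j$, and $t=t(j,k)$ for a unique $k$. For each $r=1,2,4,\dots,K$, cohort $j$ has $rM^j$ demands of value $2^kM^{-j}/r$ in this period. Any single price therefore collects less than $2^{k+1}$ from them. Assign to $t$ the block of $2^{k-1}$ periods that ends at $t$.

Suppose another such period $t'=t(j',k')$ lies in this block. Prices are non-increasing, so $j'\le j$. Then
$$2^{k'+1}>t'-j'>t-2^{k-1}-j\ge2^{k-1},$$
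and so $k'\ge k-1$. Lemma 4.1 applies, and these payments total at most $4\cdot2T=16J$. Thus $\Pi^{PA}\le17J$ and $\rho\ge(n+1)/102$.

Appending periods without demand extends the lower bound to all horizons. The matching upper bound is Theorem 4.9. ∎

By Lemma 5.1, in these markets every policy under which nobody stores earns at most an $O(1/\log\log T)$ fraction of $\Pi^{RP}$. So Theorem 3.2 does not extend to many buyers, even up to a constant factor.

## 6 Conclusions and future research

We have determined, up to constant factors, the worst-case value of randomizing preannounced prices for an indivisible storable good with linear storage costs. Two different effects are at work. When storage is costly, the retailer can accumulate the price rises that consumers will tolerate and spend them on rare high prices. This is worth a factor of order $\sqrt{\log T}$ and requires no stockpiling. When storage is free, an unbounded gain requires many buyers and actual stockpiling, and it is of order $\log\log T$. Both factors are much smaller than the $\Omega(\log T)$ that Berbeglia et al. (2015) obtained for contingent pricing. So the power of reacting to purchases cannot be reproduced by unpredictability alone.

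Several questions remain open. Our bounds do not determine the leading constant in front of $\sqrt{\ln T}$. We do not know whether the exact inequality $\Pi^{RP}\le\sqrt{\Pi^{PA}W}$ holds with many buyers, nor whether an optimal policy can then be computed in polynomial time. Finally, the markets of Theorem 5.2 have exponentially many consumers in $T$, and it would be interesting to know how many are needed.
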